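# On the Harmonic-Mean Law for the Aggregated Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aggregated Heavy-Ball method (AggHB) moves along the average of $m$ momentum vectors with different momentum parameters. Danilova (2022) bounded its complexity in terms of the largest parameter and observed experimentally that it can perform like the best one. We determine when this observation is a theorem by comparing AggHB with $m$ separate Heavy-Ball runs. With equal stepsizes, on every convex quadratic where these runs are stable, the cumulative error of AggHB is at most the *harmonic mean* of their cumulative errors. The inequality is sharp and holds in each eigendirection and under every geometric discounting of time. For smooth convex functions and a wide range of stepsizes, the same law holds up to a factor of 4 for the worst-case sum of squared gradient norms. For smooth non-convex functions the law fails. There we find the worst-case complexity of AggHB up to absolute constants, and for $m=2$ the sharp comparison is with the *geometric mean*.

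## 1 Introduction

The performance of the Heavy-Ball method (HB) [1] depends strongly on its momentum parameter. A small value gives slow progress in flat directions, and a large value gives long oscillations in steep ones. Lucas et al. [2] proposed to keep several momentum vectors and average them. The resulting method, AggHB, still uses one gradient per iteration.

Danilova [3] analyzed AggHB on smooth convex and non-convex problems and compared the guarantees with those of HB with the *largest* momentum parameter. In discussing an experiment, she also remarked that AggHB gets the better of its two momentum parameters. This suggests a question that, to our knowledge, has not been studied: *is AggHB provably competitive with the best of the Heavy-Ball methods that it averages?*

Convexity of the objective does not answer this. All momentum vectors of AggHB are driven by one trajectory, so its iterates are not averages of Heavy-Ball iterates. Moreover, a vector with parameter $\beta$ amplifies a constant gradient by $1/(1-\beta)$, so one badly chosen parameter could dominate the rest.

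### 1.1 Motivational Example

Take $f(x)=x^2/2$, $x_0=1$, unit stepsizes, and momentum parameters $(0,\beta)$. HB with parameter $0$ has $\sum_k x_k^2=1$. HB with $\beta=0.999$ has $\sum_k x_k^2\approx666$, and this sum tends to infinity as $\beta\to1$. The iterates of AggHB satisfy $x_1=0$ and $x_{k+1}=\beta x_k-\frac\beta2x_{k-1}$, which gives
$$\sum_{k\ge0}x_k^2=1+\frac{\beta^2(2+\beta)}{(2-\beta)^2(2+3\beta)}<1.6\qquad\text{for all }\beta\in[0,1).$$
So an arbitrarily bad momentum parameter costs less than a factor of 2. The example also shows that a comparison must involve averaging in time: at $k=2$ the first method has zero error, whereas AggHB has $x_2=-\beta/2$.

### 1.2 Our Contributions

⋄ **Harmonic-mean law for quadratics.** We prove that the cumulative error of AggHB is at most the harmonic mean of the cumulative errors of the $m$ Heavy-Ball runs on the same problem (Theorem 2.2). Hence AggHB is within a factor $m$ of the best momentum parameter, even when that parameter is chosen separately for each eigendirection (Corollary 2.3). The proof rests on an exact variational formula for the cumulative error.

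⋄ **Reduction of the convex case to one quadratic.** Under either of two stepsize conditions, the worst-case sum of squared gradient norms over smooth convex functions is at most 4 times its value on $Lx^2/2$ (Theorem 2.5). This gives a guarantee in terms of the best momentum parameter, while the others may be arbitrarily close to 1 (Corollary 2.6).

⋄ **Tight complexity in the non-convex case.** We give matching upper and lower bounds, with absolute constants, for every $m$ and on a parameter range containing that of [3] (Theorem 2.7). They show that the harmonic mean must be replaced by a larger mean (Corollary 2.8).

### 1.3 Technical Preliminaries

We minimize a function $f:\mathbb R^n\to\mathbb R$ that is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz in the Euclidean norm. We assume $f_{\inf}=\inf f>-\infty$ and $\Delta=f(x_0)-f_{\inf}>0$.

For $t=(t_1,\dots,t_m)$ with positive entries, the arithmetic and harmonic means are
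$$\mathrm{AM}(t_i)=\frac1m\sum_it_i,\qquad \mathrm{HM}(t_i)=\frac{m}{\sum_i1/t_i}=m\min_{w_1+\dots+w_m=1}\sum_iw_i^2t_i,$$
with $1/\infty=0$. We have $\mathrm{HM}(t_i)\le m\min_it_i$. The last expression shows that HM is monotone and superadditive.

### 1.4 Related Work

**Methods with several momentum vectors.** Lucas et al. [2] computed asymptotic rates on quadratics numerically and noticed that they interpolate between those of HB. They also proved a regret bound and recovered Nesterov's method as a case of $m=2$. The bounds of [3] use virtual iterates and, for fixed $m$, grow at least like $1/(1-\max_i\beta_i)$. Mixtures of moving averages are also used in AdEMAMix [4]. Recent analyses cover one momentum vector combined with the current gradient [5], and finite mixtures in stochastic convex optimization [6]. We know of no earlier bound for AggHB in terms of the actual errors of its constituent methods.

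**Tools from the analysis of HB.** HB converges globally on smooth convex functions for suitable parameters [7], but it can cycle for others [8]. Our descent inequality (A.6) extends the standard energy argument for non-convex HB [9, 10]. Second-moment equations are a standard tool for momentum methods on quadratics [11, 12], and formula (4) below is a computation of this kind. Our new step is to recognize these equations, for any $m$, as the optimality conditions of a concave problem. Our lower bound follows the interpolation approach of [13, 14] and uses the extension formula of [15].

## 2 Comparison of Aggregated Heavy-Ball with Its Constituents

As in the proofs of [3], we allow different stepsizes and start from zero momentum.

> **Algorithm 1 (AggHB).**
> **Input:** $x_0$, stepsizes $\gamma_i>0$, momentum parameters $\beta_i\in[0,1)$, and $V_{-1}^{(i)}=0$ for $i=1,\dots,m$.
> **For** $k=0,1,\dots$
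> $$V_k^{(i)}=\beta_iV_{k-1}^{(i)}+\nabla f(x_k),\qquad x_{k+1}=x_k-\frac1m\sum_{i=1}^m\gamma_iV_k^{(i)}.$$

The $i$-th *constituent* $\mathrm{HB}_i$ is Algorithm 1 with the single pair $(\gamma_i,\beta_i)$, run on its own from the same $x_0$. A subscript $i$ on a performance measure refers to $\mathrm{HB}_i$. We write
$$a_i=1-\beta_i,\qquad F=\frac1m\sum_i\frac{\gamma_i}{a_i},\qquad B_i=\frac{a_i}{\gamma_i}+\frac L{a_i}.$$
Here $F$ is the stepsize of the virtual iterates in [3]. The convex and non-convex bounds of [3] both require at least $LF\le1$.

### 2.1 Quadratic Case

Fix a discount factor $q\in(0,1]$. For $\lambda>0$, let $J(\lambda)=\sum_{k\ge0}q^kx_k^2$, where AggHB is applied to $\lambda x^2/2$ from $x_0=1$. Put $\eta_i=\lambda\gamma_i/m$.

**Lemma 2.1.** Assume that
$$\sum_i\frac{\eta_i}{1+\beta_i}<2.\tag{1}$$
Then AggHB converges geometrically on $\lambda x^2/2$, even from nonzero initial momentum vectors. Moreover,
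$$\frac1{J(\lambda)}=1-q+q\max_{p\in\mathbb R^m}\Phi(p),\tag{2}$$
where
$$\Phi(p)=\sum_i\eta_i\Big(2+4\beta_ip_i-2\beta_i(q^{-1}-\beta_i)p_i^2\Big)-\sum_{i,j}\eta_i\eta_j\frac{(1+\beta_ip_i+\beta_jp_j)^2}{1-q\beta_i\beta_j}.\tag{3}$$

The proofs for this section are in Appendix A. For $q=1$ and a single constituent, the lemma gives
$$J_i(\lambda)=\frac{a_i}{2\gamma_i\lambda}+\frac{(1+\beta_i)^2}{2a_i(2+2\beta_i-\gamma_i\lambda)}.\tag{4}$$
The first term penalizes too little momentum and the second penalizes too much. For $m>1$ the momentum vectors interact only through the double sum in (3). Bounding that sum pair by pair yields our main result.

**Theorem 2.2.** Let $f$ be a convex $L$-smooth quadratic and let $q\in(0,1]$. Assume that $\gamma_iL<2(1+\beta_i)$ for all $i$ and that
$$(\gamma_i-\gamma_j)^2\le q\,(\gamma_i\beta_j-\gamma_j\beta_i)^2\qquad\text{for all }i,j.\tag{5}$$
Then $J(\lambda)\le\mathrm{HM}(J_i(\lambda))$ for all $\lambda\in(0,L]$, and the cumulative error $E=\sum_{k\ge0}q^k(f(x_k)-f_{\inf})$ satisfies
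$$E\le\mathrm{HM}(E_i).\tag{6}$$
The same holds with $f(x_k)-f_{\inf}$ replaced by $\|\nabla f(x_k)\|^2$ or by the squared distance to the solution set.

The first assumption is the usual stability condition for each constituent. For $q=1$, condition (5) says that the numbers $\gamma_i/(1-\beta_i)$ and $\gamma_i/(1+\beta_i)$ are oppositely ordered. This covers $\gamma_i=\gamma(1-\beta_i)^s$ for all $s\in[0,1]$, where $s=1$ is an average of normalized moving averages. Equal stepsizes satisfy (5) for every $q$.

**Corollary 2.3.** Let $f$ be as above and let $\gamma_i\equiv\gamma<2(1+\min_i\beta_i)/L$. Let $\lambda_l$ be the positive eigenvalues of $\nabla^2f$, and let $r_l$ be the part of $\Delta$ in the $l$-th eigendirection. Then for every $q\in(0,1]$,
$$E\le m\sum_lr_l\min_iJ_i(\lambda_l)\le m\min_iE_i.$$

For $q<1$, the quantity $(1-q)E$ is the expected error at a geometrically distributed stopping time. The best constituent may change with the mean of that time and with the eigendirection. A single run of AggHB competes with all of these choices at once.

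Formula (2) also gives lower bounds on $J$.

**Lemma 2.4.** Let $q=1$ and assume (1). For every $u\in\mathbb R^m$ with $S=\sum_i\eta_iu_i\ne0$,
$$\frac1{J(\lambda)}\le2\sum_i\eta_i\Big(1-u_i+\frac{\beta_i}{a_i}(1-u_i)^2\Big)+\frac1{S^2}\Big(\sum_i\eta_ia_iu_i^2\Big)\Big(\sum_j\eta_j(1+\beta_j)u_j^2\Big).\tag{7}$$
In particular, $u=(1,\dots,1)$ gives
$$J(\lambda)\ge\frac1{1-\bar\beta^2},\qquad\bar\beta=\frac{\sum_i\gamma_i\beta_i}{\sum_i\gamma_i}.\tag{8}$$

### 2.2 Convex Case

From now on $q=1$. Beyond quadratics we compare worst-case values of the ratio
$$\frac1\Delta\sum_{k\ge0}\|\nabla f(x_k)\|^2.$$
Let $C^{\rm cvx}$ be its supremum over all dimensions, starting points and convex $L$-smooth functions. Let $C^{\rm ncvx}$ be the same supremum without convexity. A bound $C$ on the ratio guarantees $\min_{k<K}\|\nabla f(x_k)\|^2\le C\Delta/K$.

On $f(x)=Lx^2/2$ the ratio equals $Q=2LJ(L)$. By (4),
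$$\tfrac12B_i\le Q_i\le\tfrac43B_i\qquad\text{whenever }\gamma_iL\le1.\tag{9}$$

**Theorem 2.5.** Assume that (1) holds for $\lambda=L$, and put $\sigma=\frac2m\sum_i\gamma_i/(1+\beta_i)^2$. If $LF\le1$ or $\sigma Q\le1/4$, then
$$Q\le C^{\rm cvx}\le4Q.$$

**Corollary 2.6.** Let $\gamma_i\equiv\gamma\le1/L$. If $LF\le1$ or $\gamma\,\mathrm{HM}(B_i)\le1/11$, then
$$C^{\rm cvx}\le4\,\mathrm{HM}(C_i^{\rm cvx})\qquad\text{and}\qquad C^{\rm cvx}\le\frac{16m}3\min_i\Big(\frac{1-\beta_i}\gamma+\frac L{1-\beta_i}\Big).$$

The second alternative holds as soon as *one* index satisfies $a_i+\gamma L/a_i\le1/(11m)$. The other momentum parameters can then be any numbers in $[0,1)$. In contrast, the admissible stepsize in [3] tends to zero as $\max_i\beta_i\to1$.

### 2.3 Non-Convex Case

Define
$$R(y)=\frac1m\sum_i\frac{\gamma_ia_i}{a_i^2+y},\qquad y\ge0.$$
This function is positive and decreasing, with $R(0)=F$. So there is a unique $\rho\in(0,F)$ such that
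$$\rho=R(L^2F\rho).\tag{10}$$

**Theorem 2.7.** Assume that $LF\le1$.

1. Every $L$-smooth $f$ satisfies $\displaystyle\sum_{k\ge0}\|\nabla f(x_k)\|^2\le\frac{8\Delta}{3\rho}$.
2. For every sufficiently large $K$ there are an $L$-smooth $f:\mathbb R^4\to\mathbb R$ and a starting point such that $\displaystyle\min_{k\le K}\|\nabla f(x_k)\|^2\ge\frac{\Delta}{13\rho K}$.

Thus $1/(13\rho)\le C^{\rm ncvx}\le8/(3\rho)$. As $\varepsilon\to0$, the worst-case number of iterations needed to reach $\|\nabla f(x_k)\|\le\varepsilon$ is $\Theta(\Delta/(\rho\varepsilon^2))$, with absolute constants.

**Corollary 2.8.** Let $\gamma_i\equiv\gamma$ and $LF\le1$. Then
$$\frac{L}{13\sqrt{\mathrm{AM}(a_i)\,\mathrm{HM}(a_i)}}\le C^{\rm ncvx}\le\frac83\sqrt{\mathrm{AM}(B_i)\,\mathrm{HM}(B_i)}\le\frac{16}3\sqrt{\mathrm{AM}(C_i^{\rm ncvx})\,\mathrm{HM}(C_i^{\rm ncvx})}.$$
For $m=2$ the last square root equals $\sqrt{C_1^{\rm ncvx}C_2^{\rm ncvx}}$.

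For $m=1$, this corollary and (9) show that $Q$, $C^{\rm cvx}$ and $C^{\rm ncvx}$ agree up to constants when $LF\le1$. In this range, the gap between convex and non-convex problems therefore appears only with aggregation.

For example, take momentum parameters $(1-\delta,1-\delta^2)$ and $\gamma=\delta^2/L$. Then (8) and the two corollaries give
$$C^{\rm cvx}=\Theta(L/\delta),\qquad C^{\rm ncvx}=\Theta(L/\delta^{3/2}).$$
For the same momentum parameters, the non-convex bound of [3], with its own stepsize, has a constant of order $L/\delta^2$.

## 3 Examples

The examples below are analytic, and $L=1$ in all of them.

**The means are sharp.** Fix any $t_1,\dots,t_m>0$. Set $a_i=\delta/t_i$ and $\gamma_i\equiv\min_ja_j$, and let $\delta\to0$. Then $F\le1$, and both $Q_i$ and $B_i$ are asymptotic to $t_i/\delta$. Also $Q_i\le C_i^{\rm cvx}\le C_i^{\rm ncvx}\le\frac83B_i$. By (8) and Corollary 2.8,
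$$C^{\rm cvx}\ge Q\ge\frac{\mathrm{HM}(t_i)}\delta,\qquad C^{\rm ncvx}\ge\frac{\sqrt{\mathrm{AM}(t_i)\,\mathrm{HM}(t_i)}}{13\delta}.$$
So (6) is asymptotically an equality for any prescribed limiting ratios $E_1:\dots:E_m$, and Corollaries 2.6 and 2.8 are sharp up to absolute constants. In particular, $C^{\rm ncvx}/\min_iC_i^{\rm ncvx}$ is unbounded already for $m=2$.

**AggHB can beat every tuning of HB.** Let $f(y,z)=(y^2+\delta^2z^2)/2$ with $\delta\in(0,1)$, and let $x_0=(1,\delta^{-1/2})$. With $\gamma=1$ and momentum parameters $(0,1-\delta)$, Corollary 2.3 and (4) give $E<3$. Any convergent HB has $\gamma<4$, so by (4) its cumulative error is at least
$$\frac1{8(1-\beta)}+\frac{1-\beta}{16\delta}\ge\frac1{\sqrt{32\delta}}.$$

**Condition (5) cannot be dropped.** On $x^2/2$, take $(\gamma_1,a_1)=(\delta^2,\delta)$ and $(\gamma_2,a_2)=(1,\delta^3)$. Then $J_1\sim1/\delta$, while (8) gives $J\ge1/(4\delta^3)$.

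**The non-convex case needs a bound on $LF$.** Let $F>4$ and feed the constant gradient $1$ to AggHB on the real line. The steps $d_k=x_k-x_{k+1}$ tend to $F$. Set $f'=1$ on $[x_0,\infty)$ and
$$f'(x)=1-\min\{1,4/d_k\}\operatorname{dist}(x,\{x_k,x_{k+1}\})\quad\text{on }[x_{k+1},x_k].$$
Then $f$ is 1-smooth, $|f'|\le1$, and $f(x_{k+1})=f(x_k)$ once $d_k\ge4$. Hence $f$ is bounded below, although $f'(x_k)=1$ for all $k$.

## 4 Conclusion

On quadratics, AggHB competes with the best of its momentum parameters on every instance, and the sharp comparison is with the harmonic mean. The same mean controls the worst-case sum of squared gradient norms on smooth convex functions. On non-convex functions it must be replaced by $\sqrt{\mathrm{AM}\cdot\mathrm{HM}}$. Beyond quadratics, our statements compare worst cases rather than individual instances, and we have not optimized their constants. Stochastic gradients are not covered.

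## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.1

With $g_k=\lambda x_k$, the method reads
$$V_k^{(i)}=\beta_iV_{k-1}^{(i)}+g_k,\qquad g_{k+1}=g_k-\sum_j\eta_jV_k^{(j)}.$$

*Stability.* Let $\theta<2$ be the left side of (1). Suppose that the linear map $(g_k,V_{k-1})\mapsto(g_{k+1},V_k)$ has an eigenvalue $z$ with $|z|\ge1$. Along an eigenvector, $V_k^{(i)}=zg_k/(z-\beta_i)$. Hence $g_k\ne0$ and
$$z-1+\sum_i\frac{\eta_iz}{z-\beta_i}=0.$$
If $z=-1$, this gives $\theta=2$, a contradiction. Otherwise we multiply by $2/(z+1)$ and obtain
$$(2-\theta)\frac{z-1}{z+1}+\sum_i\frac{\eta_i}{1+\beta_i}\cdot\frac{z+\beta_i}{z-\beta_i}=0.$$
The first term has nonnegative real part and the others have positive real part, again a contradiction. So the spectral radius is less than 1.

*The formula.* Rescale the trajectory so that $\sum_kq^kg_k^2=1$. Then $g_0^2=1/J(\lambda)$. Put
$$p_i=\sum_{k\ge0}q^kg_kV_{k-1}^{(i)},\qquad N_{ij}=\sum_{k\ge0}q^kV_k^{(i)}V_k^{(j)}.$$
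Note that $\sum_kq^kg_kV_k^{(i)}=1+\beta_ip_i$. Expanding $V_k^{(i)}V_k^{(j)}$, $g_{k+1}V_k^{(i)}$ and $g_{k+1}^2$ and summing with weights $q^k$, we get
$$(1-q\beta_i\beta_j)N_{ij}=1+\beta_ip_i+\beta_jp_j,\tag{A.1}$$
$$\sum_j\eta_jN_{ij}=1-(q^{-1}-\beta_i)p_i,\tag{A.2}$$
$$g_0^2=1-q+q\Big[2\sum_i\eta_i(1+\beta_ip_i)-\sum_{i,j}\eta_i\eta_jN_{ij}\Big].\tag{A.3}$$
The function $\Phi$ is concave. By (A.1) and (A.2), its partial derivatives at this $p$ are
$$\partial_i\Phi(p)=4\eta_i\beta_i\Big(1-(q^{-1}-\beta_i)p_i-\sum_j\eta_jN_{ij}\Big)=0.$$
So $p$ is a maximizer. By the same two relations, the double sum in (3) equals
$$\sum_{i,j}\eta_i\eta_jN_{ij}+2\sum_i\eta_i\beta_ip_i\big(1-(q^{-1}-\beta_i)p_i\big).$$
Therefore $\Phi(p)$ equals the bracket in (A.3), which proves (2).

For $m=q=1$, dropping indices, these relations give
$$p=\frac{1-\beta^2-\eta}{a(1-\beta^2)+2\beta\eta},\qquad\frac1J=\eta\big(1+(1+\beta)p\big)=\frac{\eta a(2+2\beta-\eta)}{a^2(1+\beta)+2\beta\eta}.$$
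This is (4). ∎

### A.2 Proof of Theorem 2.2 and Corollary 2.3

For $\lambda\in(0,L]$, condition (1) holds for each constituent and, by averaging, for AggHB. Let $\Phi_i(p_i)$ be the function (3) for $\mathrm{HB}_i$. Given $p\in\mathbb R^m$, put
$$s_i=1+2\beta_ip_i,\qquad t_i=\frac{\gamma_i^2s_i^2}{1-q\beta_i^2}.$$
Then
$$(s_i+s_j)^2\le(t_i+t_j)\Big(\frac{1-q\beta_i^2}{\gamma_i^2}+\frac{1-q\beta_j^2}{\gamma_j^2}\Big)\le(t_i+t_j)\frac{2(1-q\beta_i\beta_j)}{\gamma_i\gamma_j}.$$
The first step is the Cauchy–Schwarz inequality, and the second is a rearrangement of (5).

Since $1+\beta_ip_i+\beta_jp_j=(s_i+s_j)/2$, the double sum in (3) is at most
$$\frac{\lambda^2}{m^2}\sum_{i,j}\frac{t_i+t_j}2=\frac1m\sum_i\lambda^2t_i.$$
The term $\lambda^2t_i$ is exactly the double sum in $\Phi_i$, and the single sum in $\Phi$ is the average of those in the $\Phi_i$. Hence
$$\Phi(p)\ge\frac1m\sum_i\Phi_i(p_i).$$
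The right side can be maximized over each $p_i$ separately. By (2), $1/J(\lambda)\ge\frac1m\sum_i1/J_i(\lambda)$.

All the methods decouple in an eigenbasis of $\nabla^2f$. With $\lambda_l$ and $r_l$ as in Corollary 2.3, superadditivity gives
$$E=\sum_lr_lJ(\lambda_l)\le\sum_lr_l\,\mathrm{HM}(J_i(\lambda_l))\le\mathrm{HM}\Big(\sum_lr_lJ_i(\lambda_l)\Big)=\mathrm{HM}(E_i).$$
The other two error measures only change the nonnegative weights $r_l$. The corollary follows from the first inequality and $\mathrm{HM}\le m\min$. ∎

### A.3 Proof of Lemma 2.4

For $b>0$ we have $t^2/b\ge2Mt-bM^2$. Apply this to each term of the double sum in (3), with $b=1-\beta_i\beta_j$ and $M=u_iu_j/S$:
$$\Phi(p)\le\sum_i\eta_i\Big((1-u_i)(2+4\beta_ip_i)-2\beta_ia_ip_i^2\Big)+\frac1{S^2}\sum_{i,j}\eta_i\eta_j(1-\beta_i\beta_j)u_i^2u_j^2.$$
The first sum is maximal at $p_i=(1-u_i)/a_i$. The second factorizes because $2(1-\beta_i\beta_j)=a_i(1+\beta_j)+a_j(1+\beta_i)$. Together with (2), this gives (7). ∎

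### A.4 Auxiliary Relations

Let $(g_k)_{k\ge0}$ be any square-summable sequence in $\mathbb R^n$. Define $V_k^{(i)}=\beta_iV_{k-1}^{(i)}+g_k$ with $V_{-1}^{(i)}=0$, and $d_k=\frac1m\sum_i\gamma_iV_k^{(i)}$. With all sums in $k$ taken over $k\ge0$, put
$$G=\sum_k\|g_k\|^2,\qquad W=\sum_k\|g_k-g_{k+1}\|^2,\qquad N_i=\sum_k\|V_k^{(i)}\|^2,$$
$$P_i=\sum_k\langle g_{k+1},V_k^{(i)}\rangle,\qquad U_i=\sum_k\langle g_k-g_{k+1},V_k^{(i)}\rangle,\qquad D=\frac1m\sum_i\gamma_ia_iN_i.$$
The recursion gives $\sum_k\langle g_k,V_k^{(i)}\rangle=G+\beta_iP_i$ and $(1-\beta_i^2)N_i=G+2\beta_iP_i$. Consequently,
$$U_i=G-a_iP_i,\qquad P_i=a_iN_i-\frac{U_i}{1+\beta_i},\qquad G=a_i^2N_i+\frac{2\beta_i}{1+\beta_i}U_i.\tag{A.4}$$

Next, write
$$g_k=\frac{1+\beta_i}2\big(V_k^{(i)}-V_{k-1}^{(i)}\big)+\frac{a_i}2\big(V_k^{(i)}+V_{k-1}^{(i)}\big).$$
The two sequences on the right are orthogonal in $\ell^2$, because their inner products telescope. Hence
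$$U_i=\sum_k\langle g_k,V_k^{(i)}-V_{k-1}^{(i)}\rangle=\frac{1+\beta_i}2\sum_k\|V_k^{(i)}-V_{k-1}^{(i)}\|^2,$$
and $G\ge\frac{1+\beta_i}2U_i$. Together with Cauchy–Schwarz, this yields
$$0\le U_i\le\frac{2G}{1+\beta_i},\qquad U_i^2\le WN_i.\tag{A.5}$$

Finally, let $g_k=\nabla f(x_k)$ come from AggHB on an $L$-smooth $f$, with $LF\le1$. We claim that this sequence is square-summable and that
$$\sum_k\|d_k\|^2\le FD,\qquad D\le2\Delta.\tag{A.6}$$
Put $D_k=\frac1m\sum_i\gamma_ia_i\|V_k^{(i)}\|^2$. Cauchy–Schwarz gives $\|d_k\|^2\le FD_k$. Also,
$$\langle g_k,V_k^{(i)}\rangle\ge a_i\|V_k^{(i)}\|^2+\frac{\beta_i}2\big(\|V_k^{(i)}\|^2-\|V_{k-1}^{(i)}\|^2\big).$$
Summing $f(x_{k+1})\le f(x_k)-\langle g_k,d_k\rangle+\frac L2\|d_k\|^2$ therefore gives $(1-LF/2)\sum_{k\le K}D_k\le\Delta$ for every $K$. So each $V^{(i)}$ is square-summable, hence so is $g_k=V_k^{(1)}-\beta_1V_{k-1}^{(1)}$, and (A.6) follows.

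### A.5 Proof of Theorem 2.5

The inequality $Q\le C^{\rm cvx}$ is immediate. Let $\eta_i=L\gamma_i/m$. We first show that every square-summable sequence satisfies
$$W\le\sum_i\eta_iU_i\quad\Longrightarrow\quad G\le2QD.\tag{A.7}$$
By homogeneity we may assume $G=1$. Then $S=\sum_i\eta_iU_i\ge W>0$, and we apply (7) with $\lambda=L$ and $u_i=U_i$.

By Cauchy–Schwarz, both $|P_i|$ and $|1+\beta_iP_i|$ are at most $\sqrt{N_i}$. So (A.4) gives
$$1-U_i+\frac{\beta_i}{a_i}(1-U_i)^2=a_iP_i(1+\beta_iP_i)\le a_iN_i.$$
Thus the first term in (7) is at most $2LD$. By (A.5),
$$\sum_i\eta_ia_iU_i^2\le WLD\le SLD,\qquad\sum_j\eta_j(1+\beta_j)U_j^2\le2S.$$
Thus the second term is also at most $2LD$. We obtain $1\le4LJ(L)D=2QD$, which proves (A.7).

For convex $L$-smooth $f$, co-coercivity of the gradient gives
$$\|g_k-g_{k+1}\|^2\le L\langle g_k-g_{k+1},d_k\rangle.\tag{A.8}$$
Summed over $k$, this is the hypothesis of (A.7).

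*Case $LF\le1$.* By (A.6) and (A.7), $G\le4Q\Delta$.

*Case $\sigma Q\le1/4$.* Square-summability is not yet known, so we continue a finite part of the trajectory as if the objective were quadratic. Fix $K$. Let $g_k=\nabla f(x_k)$ for $k\le K$, and let $g_{k+1}=g_k-Ld_k$ for $k\ge K$. This sequence is square-summable by Lemma 2.1, applied to each coordinate. It satisfies (A.8) for all $k$, with equality for $k\ge K$.

By convexity of $f$ and of the squared norm,
$$\langle g_{k+1},d_k\rangle\le\begin{cases}f(x_k)-f(x_{k+1}),&k<K,\\[2pt]\frac1{2L}\big(\|g_k\|^2-\|g_{k+1}\|^2\big),&k\ge K.\end{cases}$$
Since $\|g_K\|^2\le2L(f(x_K)-f_{\inf})$, summation gives $\frac1m\sum_i\gamma_iP_i\le\Delta$. Now (A.4), (A.5) and (A.7) imply
$$\Delta\ge D-\sigma G\ge\Big(\frac1{2Q}-\sigma\Big)G\ge\frac1{4Q}\sum_{k\le K}\|\nabla f(x_k)\|^2.$$
Letting $K\to\infty$ completes the proof. ∎

### A.6 Proof of Corollary 2.6

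Condition (1) holds because $\gamma L\le1$. Theorem 2.2 and (9) give $Q\le\mathrm{HM}(Q_i)\le\frac43\mathrm{HM}(B_i)$. Since $\sigma\le2\gamma$, the assumption $\gamma\,\mathrm{HM}(B_i)\le1/11$ implies $\sigma Q\le8/33<1/4$. So in both cases $C^{\rm cvx}\le4\,\mathrm{HM}(Q_i)$. It remains to use $Q_i\le C_i^{\rm cvx}$ and $Q_i\le\frac43B_i$. ∎

### A.7 Proof of Theorem 2.7

**Upper bound.** By smoothness and (A.6), $W\le L^2FD$. We deduce from this that $D\ge\frac34\rho G$, and by homogeneity we may assume $G=1$. By (A.4) and (A.5), $1\le a_i^2N_i+\sqrt{WN_i}$. Hence
$$(a_i^2+W)N_i\ge1-\sqrt{WN_i}+WN_i\ge\tfrac34.$$
It follows that $D\ge\frac34R(W)\ge\frac34R(L^2FD)$. If $D<\rho$, the last expression is at least $\frac34\rho$ by (10). So $D\ge\frac34\rho$ in either case. Undoing the normalization and using $D\le2\Delta$ proves part 1.

**Lower bound.** Replacing $f$ by $f/L$ and $\gamma_i$ by $L\gamma_i$, we may assume $L=1$. We use the following extension theorem [15]; see also [13, 14].

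> Suppose that finitely many triples $(x_k,g_k,f_k)$ satisfy
> $$\Big|f_k-f_j-\tfrac12\langle g_j+g_k,x_k-x_j\rangle\Big|\le\tfrac14\|x_k-x_j\|^2-\tfrac14\|g_k-g_j\|^2\quad\text{for all }j,k.\tag{A.9}$$
> Let $\phi(x)=\min_k\{f_k+\langle g_k,x-x_k\rangle+\frac12\|x-x_k\|^2\}$, and let conv denote the convex envelope. Then $\tilde f=\operatorname{conv}(\phi+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$ is 1-smooth, with $\tilde f(x_k)=f_k$ and $\nabla\tilde f(x_k)=g_k$.

The function $\inf\phi+\frac12\|\cdot\|^2$ is a convex minorant of $\phi+\frac12\|\cdot\|^2$. Therefore
$$\inf\tilde f\ge\inf\phi=\min_k\big(f_k-\tfrac12\|g_k\|^2\big).\tag{A.10}$$
We will prescribe gradients that move the iterates along a helix.

*Step 1: the frequency.* Let $\omega=\sqrt{F\rho}\in(0,1)$, and let $\zeta\in\mathbb C$ have modulus 1 and argument $\omega$. Put $h_t=\frac1m\sum_i\gamma_i\beta_i^t$, so that $\sum_{t\ge0}h_t=F$ and $d_k=\sum_{t=0}^kh_tg_{k-t}$. Define
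$$H=\sum_{t\ge0}h_t\bar\zeta^{\,t}=\frac1m\sum_i\frac{\gamma_i}{1-\beta_i\bar\zeta},\qquad b_i=|1-\beta_i\bar\zeta|^2.$$
We have $b_i\ge a_i^2$ and $b_i\ge\sin^2\omega\ge\omega^2/2$, so $3b_i\ge a_i^2+\omega^2$. Hence $\frac1m\sum_i\gamma_ia_i/b_i\le3R(\omega^2)=3\rho$. By Cauchy–Schwarz and a direct computation, respectively,
$$|H|^2\le3F\rho=3\omega^2,\qquad\tfrac12\operatorname{Re}\big((1+\bar\zeta)H\big)=\frac{1+\cos\omega}{2m}\sum_i\frac{\gamma_ia_i}{b_i}\le3\rho.\tag{A.11}$$

*Step 2: the trajectory.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For a large integer $T$, set
$$g_k=\Big(\frac{3\omega}F,\,w_k\Big),\qquad w_k=\min\{1,\max\{0,k/T-1\}\}\,\zeta^k.$$
Write the resulting steps as $d_k=(\ell_k,v_k)$. Then $\ell_k>0$ does not depend on $T$ and tends to $3\omega$. The amplitude of $w_k$ is $(1/T)$-Lipschitz in $k\in\mathbb Z$, so
$$|w_{k+1}-w_k|\le\omega+\frac1T,\qquad|v_k-Hw_k|\le\frac1T\sum_{t\ge0}t\,h_t.$$
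For $k<T$, both $v_k$ and $w_{k+1}-w_k$ vanish. Since $|H|\le\sqrt3\,\omega$, we can therefore fix $T$ so large that
$$|w_{k+1}-w_k|\le\tfrac12\ell_k,\qquad|v_k|\le\tfrac34\ell_k\qquad\text{for all }k\ge0.\tag{A.12}$$

*Step 3: interpolation.* Start from $x_0=0$ and $f_0=0$, and define
$$x_{k+1}=x_k-d_k,\qquad f_{k+1}=f_k-\tfrac12\langle g_k+g_{k+1},d_k\rangle.$$
For $j<k$, let $\Lambda=\sum_{t=j}^{k-1}\ell_t$. Then $\|x_k-x_j\|\ge\Lambda$ and $\|g_k-g_j\|\le\Lambda/2$, so the right side of (A.9) is at least $3\Lambda^2/16$. The left side equals
$$\frac12\Big|\sum_{t=j}^{k-1}\big\langle(g_j-g_t)+(g_k-g_{t+1}),\,d_t\big\rangle\Big|.$$
Differences of gradients have zero first coordinate, and $|w_j-w_t|+|w_k-w_{t+1}|\le\Lambda/2$. By (A.12), the left side is at most $\frac12\cdot\frac\Lambda2\cdot\frac{3\Lambda}4=3\Lambda^2/16$. So (A.9) holds. Let $\tilde f$ be the extension of the data with $k\le K$. AggHB applied to $\tilde f$ generates exactly $x_0,\dots,x_K$.

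*Step 4: the initial gap.* As $k\to\infty$, we have $v_k-H\zeta^k\to0$. By (A.11),
$$f_k-f_{k+1}\to\frac{9\omega^2}F+\tfrac12\operatorname{Re}\big((1+\bar\zeta)H\big)\le12\rho.$$
With (A.10), this gives $\tilde f(x_0)-\inf\tilde f\le12\rho K+o(K)$.

We have $\|g_k\|\ge1$ for $k\ge2T$. To cover the earlier iterations, add a fourth coordinate and set $f(x,y)=\tilde f(x)+\psi(y)$. Here $\psi(y)=y^2/2$ for $|y|\le1$ and $\psi(y)=|y|-1/2$ otherwise. Start from $y_0=1+2TF$. While $y_k\ge1$, each step in $y$ has length at most $F$, so $\psi'(y_k)=1$ for $k\le2T$.

Thus $f$ is 1-smooth and its gradient has norm at least 1 at iterations $0,\dots,K$. Since $\psi(y_0)$ does not depend on $K$, we have $\Delta\le13\rho K$ for all large $K$. ∎

### A.8 Proof of Corollary 2.8

With equal stepsizes, $F=\gamma/\mathrm{HM}(a_i)$ and $R(y)\le\gamma\,\mathrm{AM}(a_i)/y$. So (10) gives $L^2\rho^2\le\mathrm{AM}(a_i)\,\mathrm{HM}(a_i)$. The first inequality now follows from part 2 of Theorem 2.7.

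For the second inequality, put
$$t=\frac1{\sqrt{\mathrm{AM}(B_i)\,\mathrm{HM}(B_i)}},\qquad s=\sqrt{\frac{\mathrm{AM}(B_i)}{\mathrm{HM}(B_i)}}\ge1.$$
Since $LF\le\gamma\,\mathrm{AM}(B_i)$, we have $L^2Ft\le\gamma Ls$. Also $R(\gamma L)=1/\mathrm{HM}(B_i)$. Hence
$$R(L^2Ft)\ge R(\gamma Ls)\ge\frac{R(\gamma L)}s=t.$$
As $R$ is decreasing, (10) implies $\rho\ge t$, and part 1 of Theorem 2.7 applies. The third inequality follows from $B_i\le2Q_i\le2C_i^{\rm ncvx}$. ∎
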